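# On the Optimism Tolerated by Unconstrained Data-Driven Predictive Control with Long Horizons and Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based regularized data-driven predictive control (DDPC) uses the non-unique part of the behavioral representation to lower the predicted cost, whereas min-max DDPC uses the same part to raise it. We ask whether the value of the pessimistic problem tells how much optimism the closed loop can tolerate. Let $\Gamma$ be the value of the feedback min-max problem at rest, with an uncertainty set of unit size. Consider unconstrained regulation of a stable linear plant of order $n$ in innovation form, with open-loop Gaussian white excitation. We prove that, for sufficiently long horizons and data records, every regularization weight $\lambda\ge\rho\Gamma$ is stabilizing if $\rho>\cot^2\frac{\pi}{4n+2}$. This constant is the best possible for every $n$, even if $\Gamma$ is replaced by the open-loop min-max value. For the limiting infinite-horizon controller, we also obtain a sharp bound on the disturbance gain, a bound on the realized cost, and a sufficient stability condition that does not involve the order.

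**Index Terms:** Data-driven control, regularization, robust control, risk-sensitive control.

## I. Introduction

Data-driven predictive control (DDPC) predicts future outputs by combining recorded trajectories [2], [3]. With noisy data, many combinations match the same past data and future input, and they give different predictions. Subspace predictive control (SPC) selects the combination of minimum norm [4]. Projection-based regularized DDPC (PBR-DDPC) lets the optimizer depart from it at a price $\lambda$ [5]. Wang, Liu and Shang [1] interpret this departure as optimism, and propose open-loop and feedback min-max schemes that hand the same freedom to an adversary.

The effect of optimism on a single optimization problem is well understood. It reduces the output weight, increasingly so as the record grows [6], it biases the prediction [7], and it has a Gaussian min-min interpretation [8]. Closed-loop guarantees for regularized DDPC, such as [9], require sufficiently small noise. A similar asymmetry appears in risk-sensitive control [10], [11]. The pessimistic feedback design is stabilizing whenever its penalty weight exceeds the squared optimal $H_\infty$ level [12]. The optimistic design can lose stability, but we know of no sharp general relation between that loss and the pessimistic threshold.

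In this paper, we show that the min-max problem of [1] supplies a tuning rule for the optimistic controller. For unconstrained regulation, in the limit of long horizons and large samples, PBR-DDPC stabilizes a stable innovation-form plant of order $n$ as soon as the ratio of $\lambda$ to the min-max value exceeds

$$\rho_n\triangleq\cot^2\frac{\pi}{4n+2}.$$

Thus $\rho_1=3$, $\rho_2=5+2\sqrt5$, and $\rho_n\sim16n^2/\pi^2$. The noise level, the cost weights and the numbers of inputs and outputs are arbitrary. For every smaller ratio, we construct a stable plant of order at most $n$ that PBR-DDPC destabilizes.

The optimistic value function need not be a Lyapunov function, because the favorable noise in the plan never arrives. We instead represent all trajectories by a lossless system and follow its rotation as $\lambda$ decreases. Stability can be lost only after a rotation through $\pi/2$, and two finite-rank Hankel operators limit the speed of rotation.

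Section II recalls the DDPC schemes and their limits. Section III proves the guarantees for the limiting controller. Section IV establishes sharpness and returns to Hankel data. Section V works out an example, and Section VI concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$, and let ${\rm col}(\cdot)$ denote vertical stacking. The spaces $\ell_2^+$ and $\ell_2^-$ contain the complex square-summable sequences supported on $t\ge0$ and $t<0$. A sequence $p$ is identified with $\hat p(\zeta)=\sum_tp(t)\zeta^t$, so $\zeta$ is the unit delay. We write $X^*$ for the conjugate transpose and $\|\cdot\|_\infty$ for the supremum of the spectral norm on $|\zeta|=1$. A dot denotes differentiation with respect to the parameter $\tau$.

## II. Preliminaries

### A. Optimistic and Min-Max DDPC

Consider the plant

$$x(t+1)=Ax(t)+Bu(t)+Ee(t),\qquad y(t)=Cx(t)+Du(t)+Fe(t),\tag{1}$$

with $x(t)\in\mathbb R^n$, $n\ge1$. The stage cost is $\|z(t)\|^2$, where $z={\rm col}(Q^{1/2}y,R^{1/2}u)$. The reference is zero, and there are no input or output constraints.

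**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is observable, and $Q,R\succ0$.

The next assumption is needed only for statements about data.

**Assumption 2.** $F$ is invertible, and both $A$ and $\bar A=A-EF^{-1}C$ are Schur. The offline data form a stationary trajectory in which $u$ and $e$ are independent zero-mean Gaussian white noises, with ${\rm cov}\,u\succ0$ and ${\rm cov}\,e=I$.

Let $\Phi={\rm col}(U_p,U_f,Y_p)$ and $Y_f$ be the Hankel data matrices with $T$ columns, past horizon $L_p$ and future horizon $L_f$. Put $\Phi^\perp=I-\Phi^\dagger\Phi$ and $\phi_p={\rm col}(u_p,y_p)$. The predictions allowed by the behavioral representation are [1]

$$\hat y_f=M_p\phi_p+M_fu_f+Y_f\Phi^\perp w,$$

where $M_p,M_f$ are the corresponding blocks of $Y_f\Phi^\dagger$ and $w$ is free. With $\mathbf Q=I\otimes Q$ and $\mathbf R=I\otimes R$, PBR-DDPC solves

$$\min_{u_f,w}\ \|\hat y_f\|_{\mathbf Q}^2+\|u_f\|_{\mathbf R}^2+\lambda\|\Phi^\perp w\|^2$$

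at each time, with $\lambda>0$ fixed, and applies the first input. Let $S=Y_f\Phi^\perp Y_f^\top$. Eliminating $w$ as in [6] gives

$$u(t)=\mathsf k(M_f,S/\lambda)\,M_p\phi_p.\tag{2}$$

Here $\mathsf k(M,X)$ is the first block row of $-(M^\top Q_XM+\mathbf R)^{-1}M^\top Q_X$, with $Q_X=(\mathbf Q^{-1}+X)^{-1}$.

The robust schemes of [1] maximize the control cost over $\|\Phi^\perp w\|^2\le\Lambda$. The feedback scheme adds $\mathbf KY_f\Phi^\perp w$ to a nominal input, with $\mathbf K$ strictly lower block triangular. At $\phi_p=0$, a zero nominal input is optimal by symmetry and convexity. The feedback and open-loop values are therefore $\Lambda\Gamma_{\rm F}$ and $\Lambda\Gamma_{\rm R}$, where

$$\Gamma_{\rm F}=\min_{\mathbf K}\left\|\begin{bmatrix}\mathbf Q^{1/2}(I+M_f\mathbf K)\\ \mathbf R^{1/2}\mathbf K\end{bmatrix}S^{1/2}\right\|^2\ \le\ \Gamma_{\rm R}=\|\mathbf Q^{1/2}Y_f\Phi^\perp\|^2.\tag{3}$$

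Both numbers are computable from the data.

### B. The Long-Horizon, Large-Sample Limit

Over $L$ steps, (1) reads $y_f=\mathcal Ox+\mathcal T_uu_f+\mathcal T_ee_f$, with lower block triangular Toeplitz matrices $\mathcal T_u,\mathcal T_e$. Define

$$\gamma_L=\min_{\mathbf K}\left\|{\rm col}\big(\mathbf Q^{1/2}(\mathcal T_e+\mathcal T_u\mathbf K),\ \mathbf R^{1/2}\mathbf K\big)\right\|,\qquad\gamma=\lim_{L\to\infty}\gamma_L,\tag{4}$$

again over strictly lower block triangular $\mathbf K$. The limit exists because $\gamma_L$ is nondecreasing and is bounded by the gain of any stabilizing state feedback. For Schur $A$, let $\gamma_{\rm R}\ge\gamma$ be the $\ell_2$ gain from $e$ to $z$ under $u=0$.

For $\tau\ge0$, the optimistic problem is

$$x_0^\top P_\tau x_0=\min_{u,v}\ \sum_{t\ge0}\big(\|z(t)\|^2+\|v(t)\|^2\big)\quad\text{s.t. (1)},\ \ e=\tau v,\ \ x(0)=x_0.\tag{5}$$

Write its solution as $u=K_\tau x$, $v=G_\tau x$. Section IV-B shows that (2) approaches $u=K_\tau x$ with $\tau^2=T/\lambda$, and that $\Gamma_{\rm F}/T$ approaches $\gamma^2$. The gain $K_0$ is the linear quadratic regulator, and $K_\tau$ is its risk-seeking counterpart [10]. The planned dynamics $A_\tau=A+BK_\tau+\tau EG_\tau$ are always stable. Our question concerns the actual dynamics $A+BK_\tau$.

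We use standard Riccati theory [13]. Suppose that a system is stabilizable, has injective feedthrough, and has no invariant zero on the unit circle. Then its minimum output energy over stabilizing inputs is given by the stabilizing Riccati solution, which is smooth in the data by the implicit function theorem. Under Assumption 1, the system in (5) has no invariant zeros at all. Hence $P_\tau\succ0$, and the $L$-step values $P_\tau^{(L)}$ increase to $P_\tau$. By Dini's theorem, the $L$-step gains $K_\tau^{(L)}$ converge to $K_\tau$ uniformly on compact sets of $\tau$.

## III. Stability Guarantees for Optimistic Control

Throughout this section, Assumption 1 holds and

$$\theta=\arctan(\gamma\tau),\qquad\kappa=\sin\theta\cos\theta=\tau\dot\theta.$$

### A. A Lossless Representation of the Behavior

Let $\mathcal M_\tau\subset\ell_2^+$ be the closed subspace of trajectories $p={\rm col}(z,v)$ generated by (1) from $x(0)=0$ with $e=\tau v$. Let $\mathcal M_\tau'$ be its subspace on which $u(0)=0$. The min-max value enters only through the following fact.

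**Lemma 1.** For every $v\in\ell_2^+$, there is ${\rm col}(z',v)\in\mathcal M'_\tau$ with $\|z'\|\le\tan\theta\,\|v\|$.

*Proof:* For each $L$, apply a minimizer of (4) to the first $L$ samples of $e=\tau v$. The resulting input starts with zero, and its $L$-step cost is at most $\gamma^2\tau^2\|v\|^2$. Since $R\succ0$, a subsequence of these inputs converges pointwise. Fatou's lemma gives the claim for the limit. ∎

**Lemma 2.** There is a stable transfer matrix $\Theta=[\Theta_u\ \ \Theta_o\ \ \Theta_v]$ with $n$ states, unitary on $|\zeta|=1$, such that

$$\mathcal M_\tau=\Theta_u\ell_2^+\oplus\Theta_v\ell_2^+,\qquad\mathcal M'_\tau=\zeta\Theta_u\ell_2^+\oplus\Theta_v\ell_2^+.\tag{6}$$

The blocks $\Theta_u,\Theta_v$ are continuously differentiable in $\tau\ge0$ with respect to $\|\cdot\|_\infty$. Partition $\Theta_v={\rm col}(\Theta_1,\Theta_2)$ according to ${\rm col}(z,v)$. Then $\Theta_1=0$ at $\tau=0$, and

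$$\det\Theta_2(\zeta)=c\,\frac{\det(I-\zeta(A+BK_\tau))}{\det(I-\zeta A_\tau)},\qquad c\ne0.\tag{7}$$

*Proof:* Let $H\succ0$ be the matrix of the quadratic form $\|p(t)\|^2+\|x(t+1)\|_{P_\tau}^2$ in $(u(t),v(t))$ at $x(t)=0$. Take the lower triangular Cholesky factor $H^{-1}=ZZ^\top$, and introduce new inputs $\alpha,\beta$ by

$$u=K_\tau x+Z_{11}\alpha,\qquad v=G_\tau x+Z_{21}\alpha+Z_{22}\beta.$$

Completion of squares gives

$$\|p(t)\|^2+\|x(t+1)\|^2_{P_\tau}=\|x(t)\|_{P_\tau}^2+\|\alpha(t)\|^2+\|\beta(t)\|^2.\tag{8}$$

Thus the map $(P_\tau^{1/2}x(t),\alpha(t),\beta(t))\mapsto(P_\tau^{1/2}x(t+1),p(t))$ is an isometry. Complete its matrix to an orthogonal one by adding inputs. The resulting system has the Schur state matrix $A_\tau$ and is lossless, so its transfer matrix is unitary on the circle. Let $\Theta_u$, $\Theta_v$ and $\Theta_o$ be the columns belonging to $\alpha$, $\beta$ and the added inputs.

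If $p\in\mathcal M_\tau$, observability gives $x\in\ell_2^+$, and hence $\alpha,\beta\in\ell_2^+$. The converse follows from the stability of $A_\tau$. Since $u(0)=Z_{11}\alpha(0)$ at rest, (6) follows.

Smoothness is inherited from $P_\tau$. At $\tau=0$, the input $\beta$ affects only $v$, so $\Theta_1=0$. Finally,

$$\Theta_2=\big(I+\zeta G_\tau(I-\zeta A_\tau)^{-1}\tau E\big)Z_{22},$$

and the determinant lemma gives (7). ∎

### B. The Speed of Rotation

Let $V={\rm diag}(0,I)$ be the projector onto the $v$-coordinates.

**Lemma 3.** Let $\theta\le\pi/4$. Let $\mathcal K\subset\ell_2^+$ be a finite-dimensional subspace orthogonal to $\mathcal M'_\tau$, and put $\mathcal L=\ell_2^-\oplus\mathcal K$. Define $\mathsf H:\mathcal L\to\mathcal L^\perp$ by applying $V$ and projecting onto $\mathcal L^\perp$. Then $\mathsf H$ vanishes on $\ell_2^-$ and $\|\mathsf H\|\le\kappa$. In particular, its nuclear norm is at most $\kappa\dim\mathcal K$.

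*Proof:* The first claim follows from $V\ell_2^-\subset\ell_2^-$. Take a unit vector $p={\rm col}(z,v)\in\mathcal K$. It is orthogonal to the trajectory ${\rm col}(z',v)$ of Lemma 1, so

$$\|v\|^2=|\langle z,z'\rangle|\le\tan\theta\,\|z\|\|v\|.$$

Hence $\|v\|\le\sin\theta\le1/\sqrt2$, and

$$\|\mathsf Hp\|\le{\rm dist}(Vp,\mathbb Cp)=\|v\|\sqrt{1-\|v\|^2}\le\kappa.\qquad∎$$

Write $\Theta_c=[\Theta_u\ \ \Theta_o]$. The matrix $\Theta_c^*\dot\Theta_v$ measures how fast the range of $\Theta_v(\zeta)$ turns.

**Proposition 1.** If $\tau>0$ and $\theta\le\pi/4$, then

$$\|\Theta_c^*\dot\Theta_v\|_\infty\le(2n+1)\,\dot\theta.\tag{9}$$

*Proof:* Define $\Pi=\Theta^*V\Theta=\sum_k\Pi(k)\zeta^k$ and $\Xi_{ij}=\tau\Theta_i^*\dot\Theta_j$ for $j\in\{u,v\}$. We first express $\Xi_{cv}$ through $\Pi_{cv}$.

The subspace ${\rm diag}(I,\tau I)\mathcal M'_\tau$ is closed and independent of $\tau$. It contains the columns of ${\rm diag}(I,\tau I)\Theta_v$, and hence their derivatives. It follows that the columns of $\tau\dot\Theta_v+V\Theta_v$ lie in $\mathcal M'_\tau$. Likewise, those of $\tau\dot\Theta_u+V\Theta_u$ lie in $\mathcal M_\tau$. By (6),

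$$\Xi_{ov}=-\Pi_{ov},\qquad\Xi_{uv}(k)=-\Pi_{uv}(k)\ \ (k\le0),\qquad\Xi_{vu}(k)=-\Pi_{vu}(k)\ \ (k<0).$$

Differentiating $\Theta_u^*\Theta_v=0$ gives $\Xi_{uv}(k)=-\Xi_{vu}(-k)^*$. Therefore $\Xi_{uv}(k)=\Pi_{uv}(k)$ for $k\ge1$, and

$$\tau\Theta_c^*\dot\Theta_v=\begin{bmatrix}I&0\\0&-I\end{bmatrix}\sum_{k\ge1}\Pi_{cv}(k)\zeta^k-\sum_{k\le0}\Pi_{cv}(k)\zeta^k.\tag{10}$$

It remains to show that $\sum_k\|\Pi_{cv}(k)\|\le(2n+1)\kappa$. Choose real unit vectors $f_k,g_k$ with $g_k^\top\Pi_{cv}(k)f_k=\|\Pi_{cv}(k)\|$, and set

$$p_k=\Theta_vf_k\,\zeta^{-\lceil k/2\rceil},\qquad q_k=\Theta_cg_k\,\zeta^{\lfloor k/2\rfloor}.$$

Then $\langle Vp_k,q_k\rangle=\|\Pi_{cv}(k)\|$. As $k$ runs through the integers of one parity, the vectors $p_k,q_k$ together form an orthonormal family.

Let $\mathcal K_0=\ell_2^+\ominus\Theta\ell_2^+$ and $\mathcal L_0=\ell_2^-\oplus\mathcal K_0=\Theta\ell_2^-$. An element of $\mathcal K_0$ is a response to past inputs that vanishes in the past. It is determined by the state at time zero, so $\dim\mathcal K_0\le n$. Also, $\mathcal K_0\perp\mathcal M'_\tau$ by (6).

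For each odd $k$, one of $p_k,q_k$ lies in $\mathcal L_0$ and the other in $\mathcal L_0^\perp$. For orthonormal families $\{a_k\}$ and $\{b_k\}$, the sum $\sum_k|\langle\mathsf Ha_k,b_k\rangle|$ is at most the nuclear norm of $\mathsf H$. Since $V$ is self-adjoint, Lemma 3 yields

$$\sum_{k\ {\rm odd}}\|\Pi_{cv}(k)\|\le n\kappa.$$

For even $k$, use $\mathcal K_1=\mathcal K_0\oplus\mathbb Cq_0$, which is again orthogonal to $\mathcal M'_\tau$ by (6). One of $p_k,q_k$ lies in $\ell_2^-\oplus\mathcal K_1$ and the other in its orthogonal complement, including when $k=0$. Hence

$$\sum_{k\ {\rm even}}\|\Pi_{cv}(k)\|\le(n+1)\kappa,\qquad\|\Pi_{cv}(0)\|\le\kappa.\tag{11}$$

Adding the two sums and using $\kappa=\tau\dot\theta$ proves (9). ∎

### C. Stability and Performance

**Theorem 1.** Let Assumption 1 hold, let $\tau>0$, and suppose that

$$\varphi\triangleq(2n+1)\arctan(\gamma\tau)<\pi/2,$$

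or equivalently $\tau^{-2}>\rho_n\gamma^2$. Then the feedback $u=K_\tau x$ has the following properties.

1. The matrix $A+BK_\tau$ is Schur.
2. The closed-loop $\ell_2$ gain from $e$ to $z$ is at most $\tau^{-1}\tan\varphi$.
3. With $e=0$, the realized cost from any $x_0$ satisfies
$$\|z\|^2\le\frac{x_0^\top P_\tau x_0}{\cos^2\varphi}\le\frac{x_0^\top P_0x_0}{\cos^2\varphi}.$$

*Proof:* Fix $\zeta$ on the unit circle and a unit vector $f_*$. On the parameter interval $[0,\tau]$, solve $\dot f=-\Theta_v^*\dot\Theta_vf$ with $f(\tau)=f_*$. The coefficient matrix is skew-Hermitian, so $q=\Theta_vf$ stays on the unit sphere. Moreover,

$$\dot q=(I-\Theta_v\Theta_v^*)\dot\Theta_vf=\Theta_c\Theta_c^*\dot\Theta_vf.$$

By (9), the path of $q$ has length at most $\varphi$. Since $Vq(0)=q(0)$, we obtain

$$\|Vq(\tau)\|\ge{\rm Re}\langle q(\tau),q(0)\rangle\ge\cos\varphi.$$

As $f_*$ is arbitrary,

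$$\sigma_{\min}(\Theta_2(\zeta))\ge\cos\varphi,\qquad\|\Theta_1(\zeta)\|\le\sin\varphi.\tag{12}$$

By (7), $A+BK_\tau$ has no eigenvalue on the unit circle. The same holds for every parameter in $[0,\tau]$, and $A+BK_0$ is Schur. Continuity of eigenvalues proves the first claim.

In closed loop, $\alpha=0$. Starting from rest, $z=\Theta_1\beta$ and $e=\tau\Theta_2\beta$, so (12) proves the second claim.

For the third, write the noise-free trajectory as ${\rm col}(z,0)=p^\circ+\Theta_v\beta$. Here $p^\circ$ is the optimal trajectory of (5), and $\beta\in\ell_2^+$ by stability. Summing (8) gives

$$\|z\|^2=x_0^\top P_\tau x_0+\|\beta\|^2,$$

which also shows that $p^\circ\perp\Theta_v\beta$. Therefore $\|\beta\|^2=\langle z,\Theta_1\beta\rangle\le\sin\varphi\,\|z\|\|\beta\|$. Substituting $\|\beta\|\le\sin\varphi\,\|z\|$ and using $P_\tau\preceq P_0$ completes the proof. ∎

**Remark 1.** Splitting each lag at its midpoint, as in Proposition 1, is the classical way to bound an impulse response by twice the sum of its Hankel singular values [14]. Here it is applied to the derivative of $\Theta$, which lets us follow the controller up to the loss of stability. Equation (10) is a Gram–Schmidt flow of the kind that links the QR algorithm to the Toda lattice [15]. The role of $\pi/2$ parallels the Klaus–Shaw criterion for the absence of eigenvalues in Zakharov–Shabat systems [16].

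For plants of high order, $2n+1$ can be replaced by the logarithm of a settling time.

**Theorem 2.** Let Assumption 1 hold, and let $N\ge1$ be a horizon with $P_0^{(N)}\succeq\frac12P_0$. Then the three conclusions of Theorem 1 hold with

$$\varphi=\Big(7+\frac4\pi\ln N\Big)\arctan(\gamma\tau),$$

provided that $\tau>0$ and this angle is less than $\pi/2$.

*Proof:* It suffices to prove (9) with the new constant whenever $\theta<\pi/14$.

Take an $N$-step trajectory ${\rm col}(z,v)$ from $x_0$, extend $v$ by zero, and subtract the trajectory of Lemma 1. The result is a noise-free trajectory from $x_0$, whose $N$-step norm is at most

$$\|z\|+\tan\theta\,\|v\|\le\|{\rm col}(z,v)\|/\cos\theta.$$

Consequently, $P_\tau^{(N)}\succeq\cos^2\theta\,P_0^{(N)}\succeq\frac7{16}P_\tau$. An optimal trajectory of (5) thus spends at least $7/16$ of its cost in the first $N$ steps. In the operator norm induced by $P_\tau$, this gives $\|A_\tau^N\|\le3/4$, while $\|A_\tau\|\le1$. Hence

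$$\sum_{l\ge0}l\,\|A_\tau^l\|\le N^2\sum_{i\ge0}(i+1)(3/4)^i=16N^2.$$

Let $\mathsf H$ be the operator of Lemma 3 for $\mathcal K_0$. For unit vectors $f,g$ and $i,j\ge0$,

$$g^*\Pi(i+j+1)f=\langle\mathsf H\,\Theta f\zeta^{-j-1},\ \Theta g\zeta^i\rangle.\tag{13}$$

By losslessness, the part of $\Theta f\zeta^{-l-1}$ on $t\ge0$ has norm at most $\|A_\tau^l\|$. Thus $\|\Pi(l+1)\|\le\kappa\|A_\tau^l\|$.

We now use Landau's square-root kernel [17]. Put $r=1-1/(16N^2)$ and $(1-r\zeta)^{-1/2}=\sum_jh_j\zeta^j$. Then $\sum_{i+j=l}h_ih_j=r^l$, and $h_j^2\le r^j/(\pi j)$ for $j\ge1$. For $|\omega|=1$, multiply (13) by $h_ih_j\omega^{i+j}$ and sum to obtain

$$\Big\|\sum_{l\ge0}r^l\omega^l\Pi(l+1)\Big\|\le\kappa\sum_jh_j^2\le\kappa\Big(1+\frac1\pi\ln(16N^2)\Big).$$

Removing the factors $r^l$ changes the sum by at most $\kappa(1-r)\sum_ll\|A_\tau^l\|\le\kappa$. The negative-lag part of $\Pi$ is the adjoint of its positive-lag part. Together with (10) and (11), this gives

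$$\tau\|\Theta_c^*\dot\Theta_v\|_\infty\le\kappa\Big(5+\frac2\pi\ln(16N^2)\Big)\le\kappa\Big(7+\frac4\pi\ln N\Big).\qquad∎$$

For instance, if $N\le900$, then $\tau^{-2}\ge100\gamma^2$ ensures stability whatever the order.

## IV. A Sharp Threshold for PBR-DDPC

### A. Extremal Plants

Theorem 2 suggests that extremal plants need widely separated time scales. Such scales also make the Hankel singular value bound tight [18].

**Theorem 3.** Let $n\ge1$ and $0<\theta<\pi/2$. Consider the plants of order at most $n$ with one input and two outputs, with weights satisfying Assumption 1, for which $A$ is Schur, $F$ is invertible and $\bar A$ is nilpotent.

1. If $(2n+1)\theta>\pi/2$, one of them satisfies
$$\det(I-A-BK_\tau)<0\quad\text{for all }\tau\in[\tan\theta/\gamma_{\rm R},\ \tan\theta/\gamma].$$
Its closed loop then has a real pole larger than one.
2. If $(2n+1)\theta<\pi/2$ and $\tau=\tan\theta/\gamma$, the supremum over these plants of $\tau$ times the closed-loop gain equals $\tan((2n+1)\theta)$.

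*Proof:* In the first case, replace $n$ by the least positive integer for which $(2n+1)\theta>\pi/2$. Then $\varphi=(2n+1)\theta<3\pi/2$, so $\cos\varphi<0$.

*Construction.* For $0<\varepsilon<1$ and $i\in[n]$, put

$$\delta_i=\varepsilon^{2(n+1-i)},\qquad a_i=1-\delta_i,\qquad b_i=1-\delta_i/\varepsilon,\qquad a_{n+1}=0,$$

and define

$$d_0(\zeta)=\prod_{i=1}^n(1-b_i\zeta),\qquad d_u(\zeta)=\prod_{i=1}^n(a_i-\zeta),\qquad d_e(\zeta)=\prod_{i=1}^n(b_i-\zeta).$$

For $\eta>0$, consider

$$d_0\,y_1=d_u\,u+d_e\,y_2+\eta e_1,\qquad y_2=e_2,\qquad Q={\rm diag}(1,\eta),\qquad R=\eta.\tag{14}$$

The observer canonical form of (14) has $n$ states, poles $b_i$, invertible $F$ and nilpotent $\bar A$.

The function $W=d_e/d_0$ is all-pass, so $\gamma_{\rm R}\to1$ as $\eta\to0$. Also $\gamma\ge\|Q^{1/2}F\|\ge\prod_ib_i$. Hence $\gamma$ and $\gamma_{\rm R}$ are both arbitrarily close to one if first $\varepsilon$ and then $\eta$ is chosen small. As $\varepsilon\to0$, the $j$th factor of $W(a_i)$ tends to $1$ for $j<i$ and to $-1$ for $j\ge i$. Thus

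$$W(a_i)\to(-1)^{n+1-i},\qquad i\in[n+1].\tag{15}$$

*The controller at $\eta=0$.* The Riccati problem remains regular at $\eta=0$, since $d_u$ vanishes neither at the origin nor on the unit circle. Its stabilizing gain is therefore continuous in $(\eta,\tau)$ there. At $\eta=0$, the optimal $v_1$ is zero and the cost is $\|p\|^2$, where now $p={\rm col}(y_1,v_2)$.

The trajectories satisfy $d_0\hat y_1=m+d_u\hat u+\tau d_e\hat v_2$. The polynomial $m$ has degree less than $n$, and its coefficients are the initial state. Use the state coordinates $s_i=m(a_i)/d_0(a_i)$, and put

$$c_i={\rm col}(1,-\tau W(a_i)),\qquad i\in[n+1].$$

A sequence $p\in\ell_2^+$ comes from an input in $\ell_2^+$ exactly when $c_i^\top\hat p(a_i)=s_i$ for all $i\in[n]$. In particular, the state equation is

$$s_i(t)=c_i^\top p(t)+a_is_i(t+1).\tag{16}$$

The interpolant of minimum norm is $\sum_j\xi_jc_j/(1-a_j\zeta)$, where

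$$\Omega\xi=\Delta s,\qquad\Omega_{ij}=\frac{\delta_i\,c_i^\top c_j}{1-a_ia_j},\qquad\Delta={\rm diag}(\delta_i).$$

Its first sample is $\mathsf C\Omega^{-1}\Delta s$, with $\mathsf C=[c_1\ \cdots\ c_n]$. Since $c_{n+1}^\top p(0)=m(0)+d_u(0)u(0)$, applying the first planned input is equivalent to imposing

$$c_{n+1}^\top\big(p(t)-\mathsf C\Omega^{-1}\Delta s(t)\big)=0.\tag{17}$$

Define $\mathcal R=I-\mathsf C\Omega^{-1}\mathsf C^\top$ and $[r_1\ \ r_2]=c_{n+1}^\top\mathcal R$.

For $v_2=0$, (17) reads $y_1=k^\top s$ with $k^\top=c_{n+1}^\top\mathsf C\Omega^{-1}\Delta$. By (16), the closed-loop matrix is ${\rm diag}(a_i)^{-1}(I-\mathbf 1k^\top)$, where $\mathbf 1=\mathsf C^\top{\rm col}(1,0)$. The determinant lemma gives

$$\det(I-A-BK_\tau)=(-1)^n(1-k^\top\Delta^{-1}\mathbf 1)\prod_{i=1}^n\frac{\delta_i}{a_i}=(-1)^nr_1\prod_{i=1}^n\frac{\delta_i}{a_i}.\tag{18}$$

At an equilibrium with constant $v_2$, (16) gives $\Delta s=\mathsf C^\top p$, and (17) becomes $r_1y_1+r_2v_2=0$. If $r_1\neq0$, the static gain from $e_2$ to $y_1$ thus has magnitude $|r_2/(\tau r_1)|$.

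*Separation of time scales.* As $\varepsilon\to0$, the ratio $\delta_i/(1-a_ia_j)$ tends to $1$, $\frac12$ or $0$ according as $j<i$, $j=i$ or $j>i$. The limit of $\Omega$ is therefore lower triangular and invertible.

In this limit, solve $\Omega\xi=\mathsf C^\top p$ by forward substitution, and set $p^{(i)}=p-\sum_{j\le i}\xi_jc_j$. The $i$th equation reads $\frac12\|c_i\|^2\xi_i=c_i^\top p^{(i-1)}$. Hence $p^{(i)}=-J_ip^{(i-1)}$, where $J_i$ is the reflection of the plane across the line spanned by $c_i$. It follows that

$$(-1)^n{\rm col}(r_1,r_2)\to J_1\cdots J_nc_{n+1},$$

locally uniformly in $\tau$.

Take $\tau=\tan\theta$. By (15), the limiting vectors $c_{n+1},c_n,c_{n-1},\dots$ have polar angles $-\theta,\theta,-\theta,\dots$. The successive reflections carry $c_{n+1}$ to the angles $3\theta,-5\theta,7\theta,\dots$. Therefore

$$(-1)^n(r_1,r_2)\to(\cos\varphi,\ \pm\sin\varphi)/\cos\theta.$$

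In the first case, (18) is negative on a fixed compact neighborhood of $\tau=\tan\theta$ for all small $\varepsilon$. This persists for small $\eta>0$, and the parameters can be chosen so that the neighborhood contains the stated interval. In the second case, $\tau$ times the static gain comes arbitrarily close to $\tan\varphi$, which is also an upper bound by Theorem 1. ∎

### B. Guarantees from Hankel Data

We now return to the receding horizon law (2) and the computable values (3).

**Theorem 4.** Let $n\ge1$ and $\rho>0$.

1. Suppose that $\rho>\rho_n$ and that Assumptions 1 and 2 hold for a plant of order at most $n$. Choose $L_f$ sufficiently large and then $L_p$ sufficiently large. Almost surely, for all sufficiently large $T$, the law (2) is exponentially stabilizing for every $\lambda\ge\rho\Gamma_{\rm F}$.
2. Suppose that $\rho<\rho_n$. There are a plant of order at most $n$ and weights, satisfying Assumptions 1 and 2, with the following property. Choose $L_f$ sufficiently large and any $L_p\ge n$. Almost surely, for all sufficiently large $T$, the law (2) is destabilizing for every $\lambda\in[\rho\Gamma_{\rm F},\rho\Gamma_{\rm R}]$.

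*Proof:* Eliminating $e$ from (1) shows that every trajectory satisfies

$$x(t)=\Psi\phi_p+\bar A^{L_p}x(t-L_p),$$

with $\|\Psi\|$ bounded uniformly in $L_p$. Put $\epsilon_p=\|\bar A^{L_p}\|$.

In the offline data, $u_f$, $e_f$ and the past are mutually independent. The white signal $(u,e)$ is obtained from $(u,y)$ by a stable filter, so the spectral density of $(u,y)$ is bounded below. Hence ${\rm cov}\,\phi_p$ is bounded below uniformly in $L_p$, and the regression coefficient of $x(t-L_p)$ on $\phi_p$ is uniformly bounded. The ergodic theorem now gives, almost surely as $T\to\infty$,

$$M_p\to\mathcal O\Psi+O(\epsilon_p),\qquad M_f\to\mathcal T_u,\qquad S/T\to\mathcal T_e\mathcal T_e^\top+O(\epsilon_p^2).$$

The constants may depend on $L_f$ but not on $L_p$. With $\tau^2=T/\lambda$, the law (2) becomes

$$u(t)=K_\tau^{(L_f)}x(t)+\Delta_1\phi_p+\Delta_2x(t-L_p),\tag{19}$$

where $\limsup_T\|\Delta_i\|=O(\epsilon_p)$, uniformly on compact sets of $\tau$.

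Next, $\Gamma_{\rm F}/T$ is continuous in $(M_f,S/T)$ where $S/T\succ0$, because the minimization in (3) can locally be restricted to a compact set. The map $\mathbf K\mapsto\mathbf K\mathcal T_e$ is a bijection of the strictly lower block triangular matrices. Therefore

$$\lim_{L_p\to\infty}\lim_{T\to\infty}\Gamma_{\rm F}/T=\gamma_{L_f}^2.\tag{20}$$

For the first claim, choose $\bar\tau$ with $\rho^{-1/2}<\gamma\bar\tau<\rho_n^{-1/2}$. By Theorem 1 and the uniform convergence of the gains, $A+BK_\tau^{(L_f)}$ is Schur for all $\tau\in[0,\bar\tau]$ once $L_f$ is large. We may also assume $\gamma_{L_f}\bar\tau>\rho^{-1/2}$. By (20), $\lambda\ge\rho\Gamma_{\rm F}$ then implies $\tau\le\bar\tau$ for large $L_p$ and $T$.

The last two terms of (19) form a strictly causal perturbation. Its limiting $\ell_2$ gain from $(x,u,y)$ is $O(\sqrt{L_p}\,\epsilon_p)$, which tends to zero with $L_p\to\infty$. The small-gain theorem proves stability, uniformly over the compact interval $[0,\bar\tau]$.

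For the second claim, take the plant of Theorem 3 with $\tan\theta=\rho^{-1/2}$. Here $\epsilon_p=0$ for $L_p\ge n$, so $\Gamma_{\rm F}/T\to\gamma_{L_f}^2$ and $\lim_T\Gamma_{\rm R}/T\le\gamma_{\rm R}^2$. The determinant in Theorem 3 stays negative on a compact neighborhood $\mathcal I$ of the interval given there. For large $L_f$, the same holds with $K_\tau^{(L_f)}$ in place of $K_\tau$, and every stated $\lambda$ eventually corresponds to some $\tau\in\mathcal I$.

The closed-loop matrix on $(x,\phi_p)$ converges, uniformly on $\mathcal I$, to that of $u=K_\tau^{(L_f)}\Psi\phi_p$. This loop contains every trajectory of $u=K_\tau^{(L_f)}x$, so its spectral radius exceeds one. Continuity of the spectral radius completes the proof. ∎

**Remark 2.** Since $\Gamma_{\rm R}\ge\Gamma_{\rm F}$, the first claim covers the rule

$$\lambda=\rho\,\|\mathbf Q^{1/2}Y_f\Phi^\perp\|^2,\qquad\rho>\rho_n,$$

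which needs one singular value and an upper bound on the order. The second claim shows that $\rho_n$ is the best constant for this rule as well. The required horizons and record length depend on the plant and are not quantified here. We make no claim about the boundary case $\rho=\rho_n$, or about the sharpness of Theorem 2 and of the cost factor in Theorem 1.

## V. An Analytical Case Study

Take (14) with $n=1$, so that $a=1-\varepsilon^2$ and $b=1-\varepsilon$. We consider the infinite-horizon controller and then let $\eta\to0$. In this limit $\gamma_{\rm R}=1$, and $\tau^{-2}$ is the limiting ratio $\lambda/\Gamma_{\rm R}$. Put $\omega=(a-b)/(1-ab)$. By (16) and (17), the closed-loop pole is

$$\frac1a\left(1-(1-a^2)\,\frac{1-\tau^2b\,\omega}{1+\tau^2\omega^2}\right).$$

It exceeds one exactly when $\tau^{-2}<\big(\omega^2+(1+a)b\,\omega\big)/a$. Table I shows this critical ratio approaching $\rho_1=3$.

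**Table I.** Critical ratio for the first-order plant.

| $\varepsilon$ | 0.3 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| Critical $\lambda/\Gamma_{\rm R}$ | 1.22 | 2.18 | 2.90 | 2.99 |

For $\varepsilon=0.1$, the open-loop pole is $0.9$, and SPC places the closed-loop pole at $0.99$. The choice $\lambda=\Gamma_{\rm R}$ moves it to about $1.007$. This instability occurs with an exact predictor, so it is due to optimism alone.

## VI. Conclusion

We related the optimistic and pessimistic uses of non-uniqueness in the behavioral representation. For unconstrained regulation of stable innovation-form plants of order at most $n$, with white open-loop excitation, long horizons and large samples, $\cot^2\frac{\pi}{4n+2}$ is the exact worst-case threshold on the ratio of the regularization weight to the min-max value. For the limiting risk-seeking regulator, the same argument gives a sharp disturbance gain bound and an order-free sufficient condition, and it also covers unstable plants. Constraints, explicit sample sizes and closed-loop data remain to be treated.
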